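\documentclass{article}
\usepackage{times,natbib,amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\hS}{\widehat{\Sigma}_\eta}
\newcommand{\hy}{\widehat{y}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{The Price of Lassoing Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A penalty which ties sample eigenvalues together also shrinks them. We study the error this must cause when the penalty is any symmetric convex function of the log eigenvalues, chosen before seeing the data. The data are $n$ normal observations in dimension $q$, and the covariance matrix has at most $r$ distinct, separated eigenvalues. Suppose $r$ exceeds an absolute constant, and $n$ is large enough for our upper bound to be small relative to the separation. Then, even with oracle tuning, the minimax error of a correctly grouped estimate is $e^{\Theta(r)}\sqrt{q/n}$ for $r<3\log_2 q$, and has exact order $q\sqrt{(\log r)/n}$ for larger $r$. In the second range the elasso with equally spaced weights is rate optimal. For fixed $r$ and fixed separation, a new penalty finds the multiplicities with $n$ proportional to $q$. In contrast, when $q\ll n\ll q^2$, every elasso path misses some model with at most three distinct eigenvalues, with probability tending to one.
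\end{abstract}

\section{Introduction and Motivation} \label{Sec:Intro}
A covariance model can be specified by the multiplicities of its eigenvalues. \citet{TY:2018} proposed selecting such a model with the \emph{elasso}, which adds a weighted sum of the ordered log eigenvalues to the negative normal log-likelihood. For fixed dimension $q$ and strictly decreasing weights, they proved that the solution path eventually contains the true partition of the eigenvalues. In their simulated example, though, the true partition appears only after the roots have been shrunk far too much. They left open the best choice of weights and the behavior of the method as $q$ grows.

The elasso belongs to a larger class introduced in the same paper, consisting of the symmetric convex functions of the log eigenvalues. These are exactly the orthogonally invariant, geodesically convex penalties \citep{TY:2019}. Our purpose is to find out how much can be gained by searching this whole class, when the estimate is required to be both correctly grouped and accurate.

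Under normal sampling with separated roots, the answer is governed by the number $r$ of distinct roots. For bounded $r$, we construct a penalty which groups correctly with an error of order $\sqrt{q/n}$, the order of the error of the sample covariance matrix. It extends path consistency to $n$ a large multiple of $q$, which no choice of elasso weights can do uniformly over such models. As $r$ grows, however, the worst case error of every penalty in the class grows exponentially. The growth stops at $r$ of order $\log q$. From there on, no penalty improves by more than a constant factor on the sum of all pairwise differences of the log roots. This is the penalty from which Tyler and Yi started, and which they set aside in favor of Mar\v{c}enko-Pastur weights.

Eigenvalue grouping has since been pursued by \citet{SOP:2025}, who penalize eigengaps and assess the method numerically. The regression counterparts of the elasso are OSCAR \citep{BR:2008} and SLOPE \citep{Bogdan:2015}. For these, conditions under which a given penalty recovers a pattern of ties are known \citep{Bogdan:2022, Skalski:2022, Hejny:2024}. That convex selection penalties bias large signals is classical \citep{FL:2001}. \citet{Bellec:2018} turned this into lower bounds which allow data-driven tuning, and we also use large signals to expose a bias. \citet{CM:2022} established barriers for whole classes of convex penalties in regression. These lower bounds concern prediction or estimation error, with no requirement of exact ties. We know of no earlier bound on the cost of exact grouping which holds over all symmetric convex penalties and exhibits the dependence on $r$.

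Section \ref{Sec:setup} gives the setting and two-sided bounds on the splitting of a multiple root. The lower bounds are in section \ref{Sec:lower}, with Theorem \ref{Thrm:lower} being the main result. The new penalty is constructed in section \ref{Sec:nested}, and the bounds are combined in section \ref{Sec:asym}. Section \ref{Sec:discuss} shows by an example why accuracy has to be part of the question. All proofs are collected in an appendix.

\section{Penalized covariance matrices and multiple roots} \label{Sec:setup}
Let $S_n$ be the sample covariance matrix, with divisor $n$, of $n>q$ independent $N_q(\mu,\Sigma_o)$ observations. Write $\lambda_1\ge\cdots\ge\lambda_q>0$ for the eigenvalues of $\Sigma_o$, and $d_1\ge\cdots\ge d_q$ for those of $S_n$. Call a penalty \emph{admissible} if it equals $\pi(y)$, where $y$ is the vector of log eigenvalues of $\Sigma$ and $\pi:\R^q\to[0,\infty)$ is symmetric and convex. The function $\pi$ may depend on $n$, $q$ and the class of models considered, but not on the data. For $\eta\ge0$, let $\hS$ minimize
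\[ \tr(\Sigma^{-1}S_n)+\log\det\Sigma+\eta\,\pi(y). \]
By Theorem 2.1 of \citet{TY:2018}, $\hS$ is unique and has the eigenvectors of $S_n$, and its log eigenvalues $\hy_j=\log\widehat\lambda_j$ minimize
\begin{equation} \label{eq:h}
h(y)=\sum_{j=1}^q (d_je^{-y_j}+y_j)+\eta\,\pi(y)
\end{equation}
over $y_1\ge\cdots\ge y_q$. An elasso has $\pi(y)=\sum_j a_jy_{(j)}$, where $y_{(1)}\ge\cdots\ge y_{(q)}$ are the ordered entries of $y$, and the weights $a_1\ge\cdots\ge a_q$ sum to zero.

The \emph{groups} of a nonincreasing vector are the maximal index intervals on which it is constant. We say $\hS$ is \emph{correctly grouped} if $\widehat\lambda$ and $\lambda$ have the same groups. Let $\mM(r,\delta)$ be the set of positive definite matrices of order $q$ with at most $r$ distinct eigenvalues, whose logarithms are at least $\delta$ apart. Error is measured by the metric
\[ \rho(A,B)=\min\{t\ge0 \mid e^{-t}B\le A\le e^tB\}. \]
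Corresponding ordered log eigenvalues of $A$ and $B$ differ by at most $\rho(A,B)$. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

For an index set $G$, let $\overline{d}_G$ be the mean of $d_j$ over $G$, and similarly for other vectors. The shrinkage of the roots, and their spread within $G$, are measured by
\[ g_j=d_j/\widehat\lambda_j-1 \qquad\mbox{and}\qquad \xi_G=\max_{j\in G}|d_j/\overline{d}_G-1|. \]

\begin{lemma} \label{Lem:kkt}
For any admissible penalty, $g$ is a subgradient of $\eta\pi$ at $\hy$, and $g_1\ge\cdots\ge g_q$. If $\hy$ is constant on $G$, then $\xi_G=\max_{j\in G}|g_j-\overline{g}_G|/(1+\overline{g}_G)$.
\end{lemma}

So to tie a group, the monotone vector $g$ must drop across it by roughly the sample spread. The next lemma shows that this spread has order $\sqrt{m/n}$ for a root of multiplicity $m$, even when $q$ is proportional to $n$. Put
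\[ \zeta=10\sqrt{q/n} \qquad\mbox{and}\qquad E=\{\rho(S_n,\Sigma_o)\le\zeta\}. \]

\begin{lemma} \label{Lem:spread}
Suppose $\Sigma_o\in\mM(q,\delta)$ and $8\zeta\le\delta\le1$. Then, \\[4pt]
a) \ $P(E)\ge1-2e^{-2q}$. \\[4pt]
b) \ If $G$ is a group of $\lambda$ of size $m$ and $1\le v\le2q$, then
\[ P\{E,\ \xi_G>C\sqrt{(m+v)/n}\}\le2e^{-v}. \]
c) \ Let $G_1,\ldots,G_N$ be distinct groups of $\lambda$ of size $m\ge2$, and let $p=m(m+1)/2-1$. If $A\ge1$, $t>0$ and $(A+1)t\le\delta/4$, then
\[ P\{E,\ \max_i\xi_{G_i}\le t\}\le N^{-1}A^{-p}\exp\{nm(A+1)^2t^2\}. \]
\end{lemma}

Part (a) supplies a benchmark. Cut the sequence $\log d_j$ at every gap exceeding $\delta/2$, and average the $d_j$ within the pieces. On $E$, this gives a correctly grouped estimate with error at most $3\zeta$, whatever the value of $r$. Gap rules are familiar for spiked models \citep{PY:2014}. The lower bounds which follow therefore describe a cost of convex penalization, and not a lack of information in the data.

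\section{Lower bounds} \label{Sec:lower}
\subsection{The elasso}
Any fixed set of weights has a smallest gap, and a double root placed there is hard to tie. This already limits the path consistency in Lemma 5.2 of \citet{TY:2018}.

\begin{theorem} \label{Thrm:elasso}
Let $q\ge3$ and $8\zeta\le\delta\le1$. For any nonrandom elasso weights there is a $\Sigma_o\in\mM(3,\delta)$, with condition number at most $e^{2\delta}$, for which
\[ P(\hS \mbox{ is correctly grouped for some } \eta\ge0)\le 740\,n\delta^2/q^2+2e^{-2q}. \]
\end{theorem}

\subsection{General admissible penalties}
The same argument fails for a general penalty, since its subgradient can change with $\hy$ and so can place a large gap wherever the double root happens to be. Convexity restricts this freedom more and more as $r$ grows. Define
\[ \psi_-(q,r)=\begin{cases} \min\{2^{r/4}\sqrt q,\ q\}, & r<3\log_2q,\\ q\sqrt{\log r}, & r\ge3\log_2q. \end{cases} \]

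\begin{theorem} \label{Thrm:lower}
There are absolute constants $c,C>0$ with the following property. Let $C\le r\le q$, $n\ge Cq$ and $\delta>0$. For every admissible penalty there is a $\Sigma_o\in\mM(r,\delta)$ such that, with probability at least $0.9$, every correctly grouped $\hS$, $\eta\ge0$, satisfies
\[ \rho(\hS,\Sigma_o)\ \ge\ \max_j|\log(\widehat\lambda_j/\lambda_j)|\ >\ c\min\{1,\ \psi_-(q,r)/\sqrt n\}. \]
Moreover, $\Sigma_o$ can be chosen with $\log(\lambda_1/\lambda_q)\le C_r\max\{\delta,\sqrt{q/n}\}$, where $C_r$ depends only on $r$.
\end{theorem}

The bound holds for all $\eta$ at once, so it covers cross validation and any other tuning rule. Its last sentence shows that, for small $\delta$ and large $n$, the difficulty is present arbitrarily near the spherical model.

The proof uses a finite list of spectra which does not depend on the penalty. The hard case is, in essence, the most heavily penalized member of the list. At that member, $g$ must be nearly an outward normal to the list. For a finite set $\mZ\subset\R^q$, say that $g$ is \emph{$\tau$-normal at} $z\in\mZ$ if $g$ is nonincreasing and $g^\tran(z'-z)\le\tau$ for all $z'\in\mZ$. The list is designed so that maximizing $g^\tran z$ over it carries out a binary search for an interval on which $g$ is flat. Each step of the search uses two more distinct roots.

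\begin{lemma} \label{Lem:search}
Let $k\ge1$, $m\ge2$ and $q\ge5\cdot2^km$, and write $V=2^{1-k}(g_1-g_q)+\tau/m$. For each of (a) and (b) there is a finite set $\mZ$ of nonincreasing vectors, all with $z_1-z_q\le7(8k^2+1)^{k+1}$, which has the stated property. \\[4pt]
a) \ Each $z\in\mZ$ has $2k+3$ distinct values, at least $1$ apart. It has a marked group of size $m$, on which any $g$ that is $\tau$-normal at $z$ varies by at most $V$. \\[4pt]
b) \ Here $m=4N$ for an integer $N$. Each $z\in\mZ$ has $2k+2+3N$ distinct values, at least $1/m$ apart. It has $N$ marked groups of size two, on each of which any $g$ that is $\tau$-normal at $z$ varies by at most $V/N+2m\tau$.
\end{lemma}

A step of the search halves the available drop in $g$, while it reduces the sample spread only by a factor $\sqrt2$. This is the source of the exponential growth. The search ends at double roots, where the largest of $N$ spreads contributes the factor $\sqrt{\log r}$.

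\section{A nested elasso} \label{Sec:nested}
We now show that exponential growth is the true behavior. For $y\in\R^q$ with mean $\overline y$, let
\[ s_y(t)=\sum_{j=1}^t(y_{(j)}-\overline y),\qquad t=0,\ldots,q. \]
This is a concave function of $t$, with corners at the group boundaries of the ordered vector. The elasso penalties are the nonnegative linear combinations of its values. Our penalty moves some of this weight towards the corners, one scale at a time, by applying sorted weights again at each scale.

Let $M=1000$. A \emph{node} is a pair $(\ell,t)$, with $\ell\ge0$ an integer and $t$ a multiple of $M^\ell$, whose \emph{window} $[t-M^\ell,t+M^\ell]$ lies in $[0,q]$. Set $\Phi_0(t)=s_y(t)$. For a node with $\ell\ge1$, let $t_i=t+iM^{\ell-1}$, and let $\chi$ be the affine function which agrees with $s_y$ at the two ends of the window. Define
\begin{equation} \label{eq:Phi}
\Phi_\ell(t)=\chi(t)+\frac1{8M}\sum_{|i|<M}v_i+\frac1{20}\sum_{j=1}^5v_{(j)},\qquad v_i=\Phi_{\ell-1}(t_i)-\chi(t_i),
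\end{equation}
where $v_{(1)},\ldots,v_{(5)}$ are the five largest of the $v_i$, $|i|<M$.

The \emph{parent} of $(\ell,t)$ is $(\ell+1,t^+)$, where $t^+$ is the multiple of $M^{\ell+1}$ nearest to $t$, with ties rounded up. A node is \emph{maximal} if its parent is not a node. The \emph{nested} and the \emph{pairwise} penalties are
\[ \pi_{ne}(y)=\frac1{3M}\sum_{(\ell,t)\ \mathrm{maximal}}\Big(\frac{M^\ell}{q}\Big)^{7/16}\Phi_\ell(t),
\qquad \pi_{pw}(y)=\frac1q\sum_{i<j}|y_i-y_j|. \]
Neither involves $n$, $r$ or $\delta$, and both can be evaluated in $O(q\log q)$ operations. Their key property is that averaging within groups lowers them by a definite amount.

\begin{lemma} \label{Lem:gain}
Both penalties are admissible and scale invariant, and they satisfy $|\pi(y)-\pi(y')|\le\|y-y'\|_1$. Let $y$ be nonincreasing, partition $\{1,\ldots,q\}$ into at most $r$ intervals $G$, and obtain $\tilde y$ by averaging $y$ within them. Then
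\begin{equation} \label{eq:gain}
\pi(y)-\pi(\tilde y)\ge\sum_G\kappa(|G|)\sum_{j\in G}|y_j-\tilde y_j|,
\end{equation}
where $\kappa(m)=c\,r^{-1}400^{-r}(m/q)^{7/16}$ for $\pi_{ne}$, and $\kappa(m)=m/(2q)$ for $\pi_{pw}$.
\end{lemma}

The sample spread scales as $m^{1/2}$. Since $7/16<1/2$, small groups are no harder for $\pi_{ne}$ to tie than large ones.

\begin{theorem} \label{Thrm:upper}
Let $2\le r\le q$, $1\le u\le q$ and $0<\delta\le1$. For a large enough absolute constant $C$, put
\[ \eta_{ne}=C\,500^r\sqrt{(q+uq^{7/8})/n},\qquad \eta_{pw}=C\,q\sqrt{(u+\log r)/n}. \]
For the penalties $\pi_{ne}$, $\pi_{pw}$ and $(\pi_{ne}+\pi_{pw})/2$, let $\eta_o$ be $\eta_{ne}$, $\eta_{pw}$ and $\min\{\eta_{ne},\eta_{pw}\}$ respectively, and suppose $\eta_o\le\delta/8$. Then for any $\Sigma_o\in\mM(r,\delta)$, with probability at least $1-4e^{-u}$, every $\eta\in[\eta_o,\delta/8]$ gives a correctly grouped $\hS$ with $\rho(\hS,\Sigma_o)\le3\eta$.
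\end{theorem}

\section{Some consequences} \label{Sec:asym}
\subsection{The minimax error}
Let $\eps^*$ be the infimum of those $\eps$ for which some admissible penalty has the following property: at every $\Sigma_o\in\mM(r,\delta)$, with probability at least $1/2$, its path contains a correctly grouped matrix within $\rho$-distance $\eps$ of $\Sigma_o$. Let
\[ \psi_+(q,r)=\min\{500^r\sqrt q,\ q\sqrt{\log r}\}. \]

\begin{corollary} \label{Cor:minimax}
If $C\le r\le q$, $0<\delta\le1$ and $n\ge C\psi_+(q,r)^2/\delta^2$, then
\[ c\,\psi_-(q,r)\le\sqrt n\,\eps^*\le C\,\psi_+(q,r). \]
For $r<3\log_2q$ this gives $c\,2^{r/6}\le\eps^*\sqrt{n/q}\le C\,500^r$. For $r\ge3\log_2q$, the error $\eps^*$ has exact order $q\sqrt{(\log r)/n}$, and $\pi_{pw}$ attains this order.
\end{corollary}

Under these conditions, the ratio of $\eps^*$ to the benchmark $\sqrt{q/n}$ is bounded if and only if $r$ is bounded. It is $q^{o(1)}$ if and only if $r=o(\log q)$.

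\subsection{Proportional dimensions}
For fixed $r$, the nested penalty improves on every elasso under the original criterion of path consistency, with no condition on accuracy.

\begin{corollary} \label{Cor:prop}
Fix $r\ge3$ and $0<\delta\le1$. There is a $\nu_o>0$ such that the following hold whenever $n\to\infty$ with $q/n\to\nu\in(0,\nu_o)$. \\[4pt]
a) \ For any sequence $\Sigma_o\in\mM(r,\delta)$, almost surely, the estimate based on $\pi_{ne}$ and $\eta=\delta/8$ is correctly grouped for all large $n$. \\[4pt]
b) \ For any sequence of nonrandom elasso weights, including the Mar\v{c}enko-Pastur weights, there is a sequence $\Sigma_o\in\mM(3,\delta)$ for which the path contains the true partition with probability $O(1/q)$.
\end{corollary}

\section{An example and final remarks} \label{Sec:discuss}
\subsection{A path through every model}
Theorem \ref{Thrm:elasso} concerns only the partitions on the path, whereas Theorem \ref{Thrm:lower} also involves accuracy. For general penalties some such requirement is necessary. An elasso path has at most $q$ partitions, but other admissible penalties can list them all.

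\begin{lemma} \label{Lem:all}
For each $q\ge2$ there is an admissible penalty whose path, whenever $d_1>\cdots>d_q$, passes through every partition of $\{1,\ldots,q\}$ into two or more intervals.
\end{lemma}

In this example the partitions are visited after the estimate has been shrunk almost to a multiple of the identity, and finding the true one on the path says nothing about $\Sigma_o$.

\subsection{Discussion}
We have not determined the base of the exponential: the bounds involve $2^{r/4}$ and $500^r$. The constants have not been optimized. The nested penalty shows what is possible in the admissible class, and we make no claim about its performance in moderate dimensions.

Theorem \ref{Thrm:lower} does not cover nonconvex penalties, weights computed from the data, or estimates refitted after a model has been selected. It thus gives a reason for the refitting step in the model cross validation of \citet{TY:2018}. With logarithmically many distinct roots, the excess shrinkage they observed cannot be removed, in the worst case, by any other admissible penalty.

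\section*{Appendix: Proofs}
\subsection*{Proofs for section \ref{Sec:setup}}
\emph{Proof of Lemma \ref{Lem:kkt}:} Sorting $y$ into nonincreasing order does not increase \eqref{eq:h}, so $\hy$ minimizes $h$ over $\R^q$. The gradient of the sum in \eqref{eq:h} at $\hy$ is $-g$, which gives the first claim. Let $i<j$. If $\hy_i=\hy_j$, then $g_i\ge g_j$ because $d_i\ge d_j$. Otherwise, apply the subgradient inequality at the vector obtained by exchanging $\hy_i$ and $\hy_j$. By the symmetry of $\pi$, this gives $(g_i-g_j)(\hy_i-\hy_j)\ge0$. The last claim follows from $d_j=\widehat\lambda_j(1+g_j)$. \quad $\square$ \\

\noindent
\emph{Proof of Lemma \ref{Lem:spread}:} We may take $\Sigma_o$ diagonal and $S_n=\Sigma_o^{1/2}Z^\tran Z\Sigma_o^{1/2}/n$, where $Z$ is an $(n-1)\times q$ standard normal matrix. Note that $q/\delta^2\le n/6400$.

\emph{Part (a)}: With probability at least $1-2e^{-x^2/2}$, all singular values of $Z$ are within $\sqrt q+x$ of $\sqrt{n-1}$ \citep[Theorem II.13]{DS:2001}. Take $x=2\sqrt q$. The singular values of $Z/\sqrt n$ are then within $4\sqrt{q/n}\le1/20$ of one, and so $e^{-\zeta}I\le Z^\tran Z/n\le e^\zeta I$. This is the event $E$.

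\emph{Part (b)}: Rescale so that $\lambda_j=1$ on $G$. Let $Y$ consist of the columns of $Z$ indexed by $G$. Let $Z_o$ consist of the other columns, with $\Lambda_o$ the diagonal matrix of their population roots, and put $B=Z_o\Lambda_oZ_o^\tran/n$. The $d_j$ are the nonzero eigenvalues of $B+YY^\tran/n$.

Condition on a value of $Z_o$ with $e^{-\zeta}I\le Z_o^\tran Z_o/n\le e^\zeta I$, as is implied by $E$. The nonzero eigenvalues of $B$ lie outside $(e^{-\delta+\zeta},e^{\delta-\zeta})$, and hence at distance at least $\delta/4$ from $T=[e^{-\zeta},e^\zeta]$. For $t\in T$, define
\[ R(t)=(tI-B)^{-1},\qquad Q(t)=Y^\tran R(t)Y/n,\qquad \phi(t)=\tr\,R(t)/n. \]
Then $\|R(t)\|\le4/\delta$ and $\|R(t)\|_F^2\le ne^{2\zeta}+16q/\delta^2\le2n$. The function $\phi$ is strictly decreasing on $T$. Let $t_o$ minimize $|\phi-1|$ over $T$, and note that $t_o$ does not depend on $Y$.

For a standard normal vector $\gamma$, the Hanson-Wright inequality states that $|\gamma^\tran R\gamma-\tr R|\le C(\|R\|_F\sqrt x+\|R\|x)$ with probability at least $1-2e^{-x}$ \citep[Theorem 6.2.1]{V:2018}. Apply it with $x=v+3m\le5q$ to $\gamma=Yw$, for each $w$ in a $1/4$-net of the unit sphere of $\R^m$ having at most $9^m$ points. Since $4x/\delta\le\sqrt{nx}$, with conditional probability at least $1-2e^{-v}$,
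\[ \|Q(t_o)-\phi(t_o)I\|\le\omega=C\sqrt{(m+v)/n}. \]

Let $P_o$ be the projection onto the null space of $B$. The matrix $Y^\tran P_oY/n$ is a Schur complement of $Z^\tran Z/n$, so on $E$,
\[ -Q'(t)=Y^\tran R(t)^2Y/n\ge t^{-2}\,Y^\tran P_oY/n\ge e^{-3\zeta}I\ge I/2. \]
On $E$, each $d_j$ with $j\in G$ lies in $T$, and $Q(d_j)$ has the eigenvalue one. If $d_j>t_o$, then $\phi(t_o)\le1$ by the choice of $t_o$, and so $1\le1+\omega-(d_j-t_o)/2$. If $d_j<t_o$, then $\phi(t_o)\ge1$, and so $1\ge1-\omega+(t_o-d_j)/2$. Hence $|d_j-t_o|\le2\omega$, and $\xi_G\le4\omega e^\zeta$.

\emph{Part (c)}: By \citet[Theorem 3.2.18]{M:1982}, the density of $d_1>\cdots>d_q>0$ is proportional to
\[ H(d)\prod_jd_j^{(n-q-2)/2}\prod_{i<j}(d_i-d_j), \]
where $H(d)$ is the average of $\exp\{-\frac n2\tr(\Sigma_o^{-1}O\,\diag(d)\,O^\tran)\}$ over Haar distributed orthogonal matrices $O$. The function $H$ is symmetric and convex.

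Let $D$ be the set of $d$ with $|\log(d_j/\lambda_j)|\le\zeta$ for all $j$ and $\xi_{G_i}\le t$ for all $i$. It suffices to bound $P(d\in D)$. Fix $G=G_i$, and write $d_j=s(1+\xi w_j)$ on $G$, where $s=\overline d_G$, $\xi=\xi_G$, $\sum w_j=0$ and $\max|w_j|=1$. In these coordinates the volume element contains the factor $\xi^{m-2}$. So, with $s$, $w$ and the other roots held fixed, the density of $\xi$ is proportional to $\xi^{p-1}F(\xi)H(d)$, where
\[ F(\xi)=\prod_{j\in G}\Big\{(1+\xi w_j)^{(n-q-2)/2}\prod_{l\notin G}\Big(1+\frac{\xi w_js}{s-d_l}\Big)\Big\}. \]
The factor $H(d)$ is convex in $\xi$. It is smallest at $\xi=0$, since that value of $d$ is an average of permutations of any other. Hence it is nondecreasing in $\xi\ge0$.

On $D$ we have $|s-d_l|/s\ge1-e^{-3\delta/4}\ge\delta/2$ for $l\notin G$. So all values $\xi\le\delta/4$ preserve the ordering of the roots. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, and $\sum w_j=0$, these values also satisfy
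\[ 1\ge F(\xi)\ge\exp\{-m\xi^2(n/2+4q/\delta^2)\}\ge\exp(-nm\xi^2). \]
Let $T_i$ be the injective map which replaces $\xi_{G_i}$ by $t+A\xi_{G_i}$ and keeps the other coordinates. A change of variables gives
\[ P(d\in T_iD)\ge A^p\exp\{-nm(A+1)^2t^2\}\,P(d\in D). \]
On $T_iD$, the group $G_i$ is the only one of the $N$ groups whose spread exceeds $t$. These $N$ sets are thus disjoint, and their probabilities sum to at most one. \quad $\square$

\subsection*{Proofs for section \ref{Sec:lower}}
\emph{Proof of Theorem \ref{Thrm:elasso}:} Choose $j$ to minimize $b=a_j-a_{j+1}$. Give $\Sigma_o$ the root $1$ on $G=\{j,j+1\}$, the root $e^\delta$ at all earlier indices, and the root $e^{-\delta}$ at all later ones. Let $B$ be the larger of the two outer index sets. Then $|\overline a_B-\overline a_G|\ge b(|B|+2)/2\ge bq/4$.

Suppose $E$ holds and $\hS$ is correctly grouped. The subgradient $g$ is then a convex combination of vectors obtained by permuting $\eta a$ within the groups. So $\overline g_B=\eta\overline a_B$ and $\overline g_G=\eta\overline a_G$, and $2(1+\overline g_G)\xi_G=g_j-g_{j+1}\le\eta b$. It follows that
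\[ \Big|\frac{1+\overline g_B}{1+\overline g_G}-1\Big|\ge q\xi_G/2. \]
The ratio on the left equals $(\overline d_B/\overline d_G)(\widehat\lambda_G/\widehat\lambda_B)$, where $\widehat\lambda_G$ and $\widehat\lambda_B$ are the common estimated roots. Since $g$ and $\widehat\lambda$ are both nonincreasing, it lies between $1$ and $\overline d_B/\overline d_G$. The left side is therefore at most $e^{\delta+2\zeta}-1\le5\delta/2$, and so $\xi_G\le t=5\delta/q$.

Put $A=1/(2t\sqrt n)$. If $A<1$, the claimed bound exceeds one. Otherwise $(A+1)t\le n^{-1/2}\le\delta/4$, and Lemma \ref{Lem:spread}(c) gives $P(E,\ \xi_G\le t)\le e^2A^{-2}\le740\,n\delta^2/q^2$. Adding the probability that $E$ fails completes the proof. \quad $\square$ \\

\noindent
\emph{Proof of Lemma \ref{Lem:search}:} \emph{The intervals.} Put $m_k=m$. For $i=k,\ldots,1$, put $w_i=\lceil m_i/k\rceil$ and $m_{i-1}=2m_i+w_i$. Then $m_{i-1}+1\le(2+1/k)(m_i+1)$, and so
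\[ m_0+2w_1\le2m_0\le2^{k+1}e^{1/2}(m+1)\le5\cdot2^km\le q. \]
We can thus split $\{1,\ldots,q\}$ into consecutive intervals $B_0^-,I_0,B_0^+$ with $|I_0|=m_0$ and $|B_0^\pm|\ge w_1$. At step $i=1,\ldots,k$, split $I_{i-1}$ into consecutive intervals $L_i,B_i,R_i$ of sizes $m_i,w_i,m_i$, and make one of two choices:
\[ (B_i^-,I_i,B_i^+)=(B_{i-1}^-,L_i,B_i)\qquad\mbox{or}\qquad(B_i^-,I_i,B_i^+)=(B_i,R_i,B_{i-1}^+). \]
After $k$ steps the indices are partitioned into $2k+3$ intervals. Since $w_1\ge\cdots\ge w_k$, we always have $|B_i^\pm|\ge w_i$.

\emph{The vectors.} Write $1_B$ for the indicator vector of $B$. Let $f_0=3(1_{B_0^-}-1_{B_0^+})$, and for $1\le i\le k$ let
\[ f_i=3(1_{L_i}-1_{R_i})-w_i\Big(\frac{1_{B_i^-}}{|B_i^-|}-\frac{1_{B_i^+}}{|B_i^+|}\Big). \]
In case (a), mark $I_k$ and let $f_{k+1}=0$. In case (b), split $I_k$ into $2N$ consecutive pairs and mark any $N$ of them. To form $f_{k+1}$ in this case, start from the decreasing arithmetic progression on $I_k$ with step $1/m$ and sum zero, average it within each marked pair, and extend it by zero. With $K=8k^2+1$, let $\mZ$ consist of the vectors
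\[ z=\sum_{i=0}^{k+1}K^{k+1-i}f_i \]
arising from all possible choices.

All entries of each $f_i$ lie in $[-3,3]$, which gives the bound on $z_1-z_q$. Consider a boundary created at step $i\in\{0,\ldots,k\}$. The earlier $f_l$ have no jump there, and $f_i$ drops by at least $2$. So $z$ drops there by at least $K^{k+1-i}\{2-6/(K-1)\}\ge1$. The only other jumps of $z$ are those of $f_{k+1}$ inside $I_k$. This proves the claims on the ordering, number and spacing of the values.

\emph{The search.} Let $g$ be $\tau$-normal at $z$, and put $V_i=\overline g_{B_i^-}-\overline g_{B_i^+}$. Since $g$ is nonincreasing, it varies on $I_i$ by at most $V_i$. The two possible values of $V_i$ at step $i$ are nonnegative and sum to $V_{i-1}$.

Fix $1\le i\le k$, and let $z'\in\mZ$ make the same choices as $z$ before step $i$ and the opposite choice at step $i$. Then $f_l'=f_l$ for $l<i$, and $g^\tran(f_i'-f_i)=w_i(2V_i-V_{i-1})$. For $i<l\le k+1$, both $g^\tran f_l$ and $g^\tran f_l'$ lie in $[-m_iV_{i-1},\,3m_iV_{i-1}]$. For $l\le k$ this is because $0\le g^\tran(1_{L_l}-1_{R_l})\le m_lV_{l-1}$ and $w_l\le m_l$. For $l=k+1$ it is because $0\le g^\tran f_{k+1}\le mV_k$. Using $m_i\le kw_i$, we obtain
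\[ \tau\ge g^\tran(z'-z)\ge K^{k+1-i}w_i\Big\{2V_i-V_{i-1}-\frac{4k}{K-1}V_{i-1}\Big\}. \]
Since $K^{k+1-i}w_i\ge8m$ and $\tau\ge0$, this yields
\[ V_i\le\frac12\Big(1+\frac1{2k}\Big)V_{i-1}+\frac{\tau}{16m}. \]
The coefficient of $V_{i-1}$ is at most $3/4$. Iterating gives $V_k\le e^{1/2}2^{-k}V_0+\tau/(4m)\le V$, which proves (a).

In case (b), some unmarked pair has a drop $b'\le V/N$ in $g$. Let $b$ be the drop in a marked pair. Exchanging the roles of these two pairs gives a $z'\in\mZ$ with $g^\tran(z'-z)=(b-b')/(2m)$. Hence $b\le V/N+2m\tau$. \quad $\square$ \\

\noindent
\emph{Proof of Theorem \ref{Thrm:lower}:} Take a set $\mZ$ from Lemma \ref{Lem:search}, a scale $\theta>0$, and a tolerance $\eps\in[\zeta,1/8]$, all to be specified below. Choose $z\in\mZ$ to maximize
\[ \min\{\pi(y)\mid \|y-\theta z\|_\infty\le\eps\}, \]
and let $\Sigma_o$ have log eigenvalues $\theta z$. Let $W$ be the event that $E$ holds and that some $\hS$ is correctly grouped with $\|\hy-\theta z\|_\infty\le\eps$. We show that $P(W)\le0.08$ for an $\eps$ of the claimed order. With Lemma \ref{Lem:spread}(a), this proves the theorem.

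On $W$, fix such an $\eta$. Then $|\log(1+g_j)|\le2\eps$, so $|g_j|\le3\eps$ and $1+g_j\ge1/2$. By the choice of $z$, for every $z'\in\mZ$ there is a $y'$ with $\|y'-\theta z'\|_\infty\le\eps$ and $\pi(y')\le\pi(\hy)$. Lemma \ref{Lem:kkt} gives $g^\tran(y'-\hy)\le0$, and so $\theta g^\tran(z'-z)\le2\eps\|g\|_1$. Thus
\begin{equation} \label{eq:normal}
g \mbox{ is $\tau$-normal at $z$, with } \tau=6q\eps^2/\theta \mbox{ and } g_1-g_q\le6\eps.
\end{equation}
By Lemma \ref{Lem:kkt} again, $\xi_G$ is at most twice the variation of $g$ on $G$, for every group $G$ of $z$.

\emph{The exponential bound.} Let $k$ be the largest integer with $2k+3\le r$, $10\cdot2^k\le q$ and $2^kq\le n$. Then $2^kq\ge\min\{2^{r/2}q,\,q^2,\,n\}/20$. Use Lemma \ref{Lem:search}(a) with
\[ m=\Big\lfloor\frac{q}{5\cdot2^k}\Big\rfloor,\qquad \eps=\frac{\sqrt{2^kq/n}}{4000},\qquad \theta=\max\{\delta,\ 10\cdot4^k\eps\}. \]
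Here $m\ge2$ and $q\le10\cdot2^km$. If the constant $C$ in the theorem is large enough, then $k$ is large enough that $\eps\ge\zeta$. The matrix $\Sigma_o$ lies in $\mM(r,\delta)$ and in $\mM(r,8\eps)$.

By \eqref{eq:normal}, $V\le18\cdot2^{-k}\eps$. So on $W$ the marked group has spread at most $t=36\cdot2^{-k}\eps$. Apply Lemma \ref{Lem:spread}(c) with $8\eps$ in place of $\delta$, $N=1$ and $A=10$. We have $11t\le2\eps$ and $nm(11t)^2\le m^2/10\le p$. Since $p\ge2$, this gives $P(W)\le(e/10)^p\le0.08$.

This proves the bound with $\min\{2^{r/4}\sqrt q,\,q\}$ in place of $\psi_-$, for all $r$. It settles the case $r<3\log_2q$. It also settles the case $r\ge3\log_2q$ with $n<6q^2$, since $\eps$ is then at least an absolute constant.

\emph{The logarithmic factor.} Suppose $r\ge3\log_2q$ and $n\ge6q^2$. Let $N$ be the largest integer with $N\le r/40$ and $q^2\log N\le n$. For large $C$ we have $N\ge400$ and $\log N\ge c\min\{\log r,\,n/q^2\}$. Let $m=4N$, and let $k$ be the largest integer with $5\cdot2^km\le q$. Then $k\ge1$ and $2^kN>q/40$, and
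\[ 2k+2+3N\le2\log_2q+3r/40\le r. \]
Use Lemma \ref{Lem:search}(b) with
\[ \eps=\frac{q\sqrt{(\log N)/n}}{4000},\qquad \theta=q\max\{\delta,\ q^2\eps\}. \]
For large $C$, again $\eps\ge\zeta$, and $\Sigma_o$ lies in $\mM(r,\delta)$ and in $\mM(r,8\eps)$.

Now $\tau\le6\eps/q^2$, and so $V/N+2m\tau\le480\eps/q+3m\tau\le500\eps/q$. On $W$, all $N$ marked pairs thus have spread at most $t=1000\eps/q$. Apply Lemma \ref{Lem:spread}(c) to these groups of size two, with $8\eps$ in place of $\delta$ and $A=1$. This gives $P(W)\le N^{-1}e^{8nt^2}=N^{-1/2}\le0.05$.

Finally, in both constructions $k\le r$, and in the second $q\le2^{r/3}$. So $\theta(z_1-z_q)\le C_r\max\{\delta,\sqrt{q/n}\}$. \quad $\square$

\subsection*{Proofs for section \ref{Sec:nested}}
\emph{Proof of Lemma \ref{Lem:gain}:} For $\pi_{pw}$, only \eqref{eq:gain} needs proof. Averaging leaves the sum of the terms between different intervals unchanged. The terms within an interval $G$ of size $m$ sum to at least $(m/2)\sum_{j\in G}|y_j-\tilde y_j|$, by the triangle inequality. The rest of the proof concerns $\pi_{ne}$.

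\emph{Admissibility.} Formula \eqref{eq:Phi} is the maximum, over five-element index sets $J$, of
\begin{equation} \label{eq:comb}
\sum_{|i|<M}\beta_i\Phi_{\ell-1}(t_i)+\sum_{\pm}\Big\{\frac12-\sum_{|i|<M}\beta_i\frac{M\pm i}{2M}\Big\}s_y(t\pm M^\ell),
\end{equation}
where $\beta_i=1/(8M)+1\{i\in J\}/20$. Since $\sum\beta_i<1/2$, the coefficients in \eqref{eq:comb} are nonnegative. They sum to one, and as a distribution on the points $t_i$, $|i|\le M$, they have mean $t$.

As a function of $y$, each $s_y(t)$ is nonnegative, symmetric, convex, unchanged by adding a constant to $y$, and $1$-Lipschitz for $\|\cdot\|_1$. By induction, so is each $\Phi_\ell(t)$. A maximal node at level $\ell$ has $t<M^{\ell+1}/2$ or $t>q-3M^{\ell+1}/2$, so there are at most $2M$ of them. Since $M^{7/16}>20$, the coefficients in $\pi_{ne}$ sum to at most $(2/3)(20/19)<1$. This proves the first sentence of the lemma.

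Concavity of $s_y$ also gives, by induction,
\begin{equation} \label{eq:sand}
\{s_y(t-M^\ell)+s_y(t+M^\ell)\}/2\le\Phi_\ell(t)\le s_y(t).
\end{equation}
Indeed, the lower bound at level $\ell-1$ shows that all $v_i\ge0$. The upper bound follows from Jensen's inequality in \eqref{eq:comb}.

\emph{A first node.} Let $D=s_y-s_{\tilde y}$, and let $\Delta_\ell(t)$ be the value of $\Phi_\ell(t)$ at $y$ minus its value at $\tilde y$. The function $s_{\tilde y}$ interpolates $s_y$ linearly between the boundaries of the partition. So $D\ge0$, and by \eqref{eq:comb} all $\Delta_\ell(t)\ge0$.

Fix an interval $G=\{b+1,\ldots,b+m\}$ of the partition with $m\ge2$. On $[b,b+m]$ the function $D$ is concave, vanishes at both ends, and has maximum $H=\frac12\sum_{j\in G}|y_j-\tilde y_j|$. Hence $D\ge H/4$ within $m/4$ of the midpoint. Let $\ell$ be the largest positive integer with $6M^\ell\le m$, or $\ell=0$ if there is none. Let $t$ be a multiple of $M^\ell$ nearest to the midpoint. Then $(\ell,t)$ is a node, and
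\begin{equation} \label{eq:start}
M^\ell\ge m/(6M),\qquad \Delta_\ell(t)\ge H/4.
\end{equation}
For $\ell=0$ the second inequality holds since $\Delta_0(t)=D(t)$. For $\ell\ge1$, the whole window lies within $m/4$ of the midpoint, and \eqref{eq:sand} gives $\Delta_\ell(t)\ge\{D(t-M^\ell)+D(t+M^\ell)\}/2$.

\emph{Passing to the parent.} Follow the chain of parents from this node to a maximal node. Write one step of the chain as going from $(\ell-1,t_i)$ to $(\ell,t)$, so that $|i|\le M/2$. Evaluating \eqref{eq:comb} at $y$, with any $J$ which is optimal at $\tilde y$, gives
\[ \Delta_\ell(t)\ge\beta_i\Delta_{\ell-1}(t_i). \]
Always $\beta_i\ge1/8000$. Call the step \emph{quiet} if the interiors of the two windows contain the same boundaries of the partition. The windows are nested, so at most $r-1$ steps are not quiet. We claim that at a quiet step $J$ can be chosen to contain $i$, so that $\beta_i\ge1/20$.

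By symmetry, assume $i\ge0$. Evaluate $\chi$ and the $v_l$ at $\tilde y$, and let $T_l=s_{\tilde y}(t_l)-\chi(t_l)$ for $|l|\le M$. This sequence is concave and vanishes at $\pm M$. Since the step is quiet, it is affine on $l\le i-1$ and on $l\ge i+1$. By \eqref{eq:sand} and concavity, for $0\le j<M+i-1$,
\[ v_i\ge\frac{T_{i-1}+T_{i+1}}2\ge T_{i-1}\Big(1-\frac1{M-i+1}\Big),\qquad
v_{i-1-j}\le T_{i-1}\Big(1-\frac j{M+i-1}\Big). \]
So $v_{i-1-j}>v_i$ requires $j<(M+i-1)/(M-i+1)<3$. In the same way, $v_{i+1+j}>v_i$ with $j\ge0$ requires $j<(M-i-1)/(M+i+1)<1$. At most four of the $v_l$ therefore exceed $v_i$, which proves the claim.

Since $M^{7/16}>20$, the quantity $(M^\ell/q)^{7/16}\Delta_\ell(t)$ does not decrease at a quiet step. At any other step it decreases by a factor of at most $400$. With \eqref{eq:start}, this gives
\[ \pi_{ne}(y)-\pi_{ne}(\tilde y)\ge\frac{400^{-(r-1)}}{3M}\Big(\frac m{6Mq}\Big)^{7/16}\frac H4. \]
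This is trivially true for $m=1$ as well. Averaging it over the at most $r$ intervals yields \eqref{eq:gain}. \quad $\square$ \\

\noindent
\emph{Proof of Theorem \ref{Thrm:upper}:} For large $C$ we have $\zeta\le\eta_o\le\delta/8$. Apply Lemma \ref{Lem:spread}(a) and (b), with $v=u+\log r$, and write $C_1$ for the constant in (b). With probability at least $1-4e^{-u}$, the event $E$ holds and
\begin{equation} \label{eq:xi}
\xi_G\le C_1\sqrt{(|G|+u+\log r)/n}\qquad\mbox{for every group $G$ of $\lambda$.}
\end{equation}
Work on this event, and let $\eta\in[\eta_o,\delta/8]$. The Lipschitz bound in Lemma \ref{Lem:gain} gives $|g_j|\le\eta$. Since $\hS$ and $S_n$ have the same eigenvectors, $\rho(\hS,S_n)\le2\eta$. Hence $\rho(\hS,\Sigma_o)\le3\eta<\delta/2$, and distinct population roots are not tied.

Obtain $\tilde y$ by averaging $\hy$ within the groups of $\lambda$. On a group $G$, the differences $\hy_j-\tilde y_j$ sum to zero, and $\overline d_Ge^{-\tilde y_j}\le e^{\zeta+3\eta}\le2$. Convexity of the sum in \eqref{eq:h}, together with \eqref{eq:gain}, gives
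\begin{align*}
0\ge h(\hy)-h(\tilde y)&\ge\sum_j(1-d_je^{-\tilde y_j})(\hy_j-\tilde y_j)+\eta\{\pi(\hy)-\pi(\tilde y)\}\\
&\ge\sum_G\{\eta\kappa(|G|)-2\xi_G\}\sum_{j\in G}|\hy_j-\tilde y_j|.
\end{align*}
So $\hy=\tilde y$, provided that $\eta\kappa(|G|)>2\xi_G$ for every $G$. For $\pi_{ne}$ and large $C$, this follows from \eqref{eq:xi}, the inequality
\[ (m+u+\log r)(q/m)^{7/8}\le(1+\log r)(q+uq^{7/8}), \]
and the boundedness of $r\sqrt{1+\log r}\,(4/5)^r$. For $\pi_{pw}$ it follows from \eqref{eq:xi} and $(m+v)/m^2\le2v$. The average of the two penalties satisfies \eqref{eq:gain} with half of either $\kappa$, so the same argument applies to it. \quad $\square$

\subsection*{Proofs for sections \ref{Sec:asym} and \ref{Sec:discuss}}
\emph{Proof of Corollary \ref{Cor:minimax}:} We have $\sqrt q\le\psi_-\le\psi_+$, with $\psi_-=\psi_+$ for $r\ge3\log_2q$. Apply Theorem \ref{Thrm:lower}, and Theorem \ref{Thrm:upper} with $u=3$. For $r<3\log_2q$, note that $\sqrt q>2^{r/6}$. \quad $\square$ \\

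\noindent
\emph{Proof of Corollary \ref{Cor:prop}:} Take $u=q^{1/8}$ in Theorem \ref{Thrm:upper}. If $\nu_o$ is small enough, then $\zeta\le\eta_{ne}\le\delta/8$ for all large $n$. The failure probabilities are summable, so (a) follows from the Borel-Cantelli lemma. Part (b) follows from Theorem \ref{Thrm:elasso}. \quad $\square$ \\

\noindent
\emph{Proof of Lemma \ref{Lem:all}:} Choose nonincreasing vectors $z^1,z^2,\ldots$, nonzero and with sum zero, among which every partition into two or more intervals occurs infinitely often. Let $K_i$ be the convex hull of the permutations of $z^i$, plus the line of constant vectors. It is a neighborhood of the origin. Rescale the $z^i$ so that $K_{i+1}\subset K_i/2$, and let $\gamma_i$ be the gauge of $K_i$. Define
\[ \pi(y)=\sup_i\ t_i\max\{2\gamma_i(y)-1,\ 0\}. \]
Here the $t_i>0$ are chosen successively, so small that the $i$th term is $1$-Lipschitz and is at most $\min_{l<i}t_l$ on $K_1$. Then $\pi$ is admissible. Since the terms before the $i$th vanish on $K_i$, we have $\{\pi\le t_i\}=K_i$.

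Add a constant to $z^i$ to obtain the vector $y$ for which the numbers $g_j=d_je^{-y_j}-1$ sum to zero. Since $z^i\to0$, for large $i$ the $g_j$ are decreasing and $\pi(\log d)>t_i$. The rearrangement inequality then gives $g^\tran(y'-y)\le0$ for all $y'\in K_i$. So $y$ minimizes the sum in \eqref{eq:h} subject to $\pi\le t_i$. Since $\pi(0)<t_i$, a Lagrange multiplier $\eta\ge0$ exists, and $y=\hy$ for this $\eta$. The groups of $y$ are those of $z^i$. \quad $\square$

\end{document}
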